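# A Single Lyapunov Function for Approximate Gradient Methods in Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marbach and Tsitsiklis introduced simulation-based algorithms that tune the parameters of a finite Markov reward process using biased estimates of the gradient of the average reward. Their main theorem says that, with probability 1, the limit inferior of the norm of the gradient is no larger than any uniform bound on the bias. We give a short, self-contained proof. It rests on one explicit function that is bounded above and increases in expectation as long as the gradient exceeds the bias bound by a fixed margin. No martingale convergence theorem or crossing argument is needed, and neither is any preliminary result on the boundedness or accuracy of the average reward estimate. The proof covers both the truncated and the discounted algorithm, and does not require square summable step sizes.

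**Keywords:** Markov reward processes, policy gradient, biased stochastic approximation, Lyapunov functions.

## 1 Introduction

This paper concerns the maximization, by simulation, of the average reward $\lambda(\theta)$ of a finite Markov chain that depends on a parameter $\theta\in\Re^K$. In the algorithms of Marbach and Tsitsiklis [MT03], each cycle between visits to a reference state yields an estimate of $\nabla\lambda(\theta)$. The variance of this estimate is reduced by truncation or by discounting, at the price of a bias. If the bias has norm at most $D$, their main theorem (Proposition 5 of [MT03], extended to discounting in Section 5.3 there) states that

$$\liminf_{m\to\infty}\|\nabla\lambda(\theta_m)\|\le D,\qquad\text{with probability 1.}$$

The difficulty is that the gradient estimate uses a running estimate $\ell$ of $\lambda(\theta)$. The two variables are updated on the same time scale, with an arbitrary ratio of step sizes. The error $e=\lambda(\theta)-\ell$ therefore need not contract, and $\lambda(\theta)$ need not increase.

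The proof in [MT03] uses several Lyapunov functions in different regions. From the analysis of [MT01], it takes the almost sure convergence of the accumulated error terms for each function, and the property $\liminf_m|e_m|=0$. It then reaches a contradiction in two steps, by following the crossings of an interval by $e_m$.

We replace all of these steps by a drift inequality for the single function

$$V(\theta,\ell)=\ell\, s\big(\lambda(\theta)-\ell\big)-\big(\max\{|\ell|-B,0\}\big)^2,$$

where $s$ is a smoothed multiple of the sign function, and the rewards have been shifted into an interval $[2,B]$. The theorem follows by taking expectations and summing. The only outside facts that we use are textbook properties of the steady-state distribution of a finite chain, stated in Section 2.

A few remarks will place the argument in the literature. The model, the algorithms, and the statements of our Lemmas 1 and 2 come from [MT01, MT03], and the gradient formula is older [Gly87, CC97]. We prove these lemmas in full. The observation that a small error $e$ is pushed upward when the gradient is large is Lemma 4 of [MT03], and we rederive it as Eq. (8). Our contribution is the function $V$, which turns this local observation into a global inequality. Assembling one strict Lyapunov function from functions that each work in part of the space is in the spirit of Matrosov's method; see [MM06]. The final stopping argument is that of Foster's criterion [Fos53], and Appendix A uses the perturbed Lyapunov function technique [KY03].

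Later analyses that we know of address different statements. Biased gradient methods are studied in [TD17] through chain recurrence, and in [KMMW19] by summing a drift inequality for a Lyapunov function that is assumed to be given. The policy gradient method treated in those two papers has no average reward estimate. The actor-critic methods of [DM10, CZ23] do update such an estimate on a single time scale. The first obtains convergence to a neighborhood by the ODE method, and the second requires the ratio of step sizes to be below a problem-dependent threshold.

Section 2 sets up the model, and Section 3 describes the truncated algorithm and states the theorem. Section 4 contains the proof. Section 5 treats the discounted algorithm.

## 2 Formulation

Let $\{i_n\}$ be a Markov chain on $S=\{1,\dots,N\}$, with transition matrix $P(\theta)$ and one-stage rewards $g_i(\theta)$. Let $\overline{\mathcal P}$ be the closure of $\{P(\theta)\mid\theta\in\Re^K\}$. We call a function of $\theta$ *regular* if it is twice differentiable and is bounded together with its first and second derivatives.

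**Assumption 1 (Recurrence)** *There is a state $i^*$ that can be reached from every state, under every $P\in\overline{\mathcal P}$.*

**Assumption 2 (Regularity)** *The functions $P_{ij}$ and $g_i$ are regular, and $\nabla P_{ij}=P_{ij}L_{ij}$ for some bounded functions $L_{ij}$.*

Assumption 1 says that each chain has a single recurrent class, which contains $i^*$. This is the sense in which recurrence of $i^*$ is used in [MT03], where uniqueness of the steady-state distribution and uniform bounds on return times are drawn from it. Aperiodicity is also assumed there, but we do not need it.

Let $T=\min\{k>0\mid i_k=i^*\}$ and $\tau(\theta)=E_\theta[T\mid i_0=i^*]\ge1$. A finite chain with a single recurrent class has a unique probability vector $\pi$ with $\pi'P=\pi'$. Its average reward is $\lambda=\pi'g$, and

$$\sum_{n=0}^\infty P_\theta(i_n=i,\ T>n\mid i_0=i^*)=\tau(\theta)\pi_i(\theta) \tag{1}$$

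(see, e.g., [Gal95]). The differential rewards are

$$v_i(\theta)=E_\theta\left[\sum_{k=0}^{T-1}\big(g_{i_k}(\theta)-\lambda(\theta)\big)\ \Big|\ i_0=i\right].$$

We often omit the argument $\theta$. The letter $C$ denotes constants that do not depend on the iterates or the iteration number, and may change from line to line.

**Lemma 1** *Let Assumptions 1 and 2 hold. Each moment of $T$ is bounded uniformly over $\theta$ and the initial state. The functions $\tau$, $\pi_i$, and $\lambda$ are regular, and*

$$\nabla\lambda=\sum_{i\in S}\pi_i\Big(\nabla g_i+\sum_{j\in S}\nabla P_{ij}\,v_j\Big). \tag{2}$$

**Proof:** Let $Q$ be the matrix $P$ with column $i^*$ replaced by zeros, so that $(Q^k)_{ij}=P(i_k=j,\ T>k\mid i_0=i)$. By Assumption 1, the largest row sum of $Q^N$ is less than 1 for every $P\in\overline{\mathcal P}$. By compactness, it is at most some $\rho<1$. Hence $P_\theta(T>kN\mid i_0=i)\le\rho^k$. This bounds the moments of $T$, and also the matrix $Z=\sum_kQ^k=(I-Q)^{-1}$.

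For any partial derivative $\partial$, we have $\partial Z=Z(\partial Q)Z$. Differentiating once more shows that the entries of $Z$ are regular. By Eq. (1), $Z_{i^*i}=\tau\pi_i$, and these entries sum to $\tau\ge1$. Thus $\tau$, $\pi$, $\lambda$, and $v=Z(g-\lambda\mathbf 1)$ are regular.

Finally, $v_{i^*}=\tau\pi'(g-\lambda\mathbf 1)=0$. It follows that $Qv=Pv$, and so $v+\lambda\mathbf 1=g+Pv$. Differentiate this identity and multiply on the left by $\pi'$. The terms involving $\partial v$ cancel, leaving Eq. (2). □

## 3 The Method of Truncated Sample Paths

### 3.1 The Update Direction and Its Mean

Fix a set $S^*\subset S$ containing $i^*$, and a scalar $\eta>0$. We write $x=(\theta,\ell)$, where $\ell$ is the average reward estimate (denoted by $\tilde\lambda$ in [MT03]), and

$$e=e(x)=\lambda(\theta)-\ell .$$

A *cycle* is a path $i_0=i^*,i_1,\dots,i_T=i^*$ generated under $P(\theta)$. With $T_n=\min\{k>n\mid i_k\in S^*\}$, define

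$$\tilde v_n=\sum_{k=n}^{T_n-1}(g_{i_k}-\ell),\qquad F=\sum_{n=0}^{T-1}\nabla g_{i_n}+\sum_{n=1}^{T-1}\tilde v_nL_{i_{n-1}i_n}.$$

The update direction for $x$ is

$$H(x)=\Big(F,\ \ \eta\sum_{n=0}^{T-1}(g_{i_n}-\ell)\Big).$$

Since $T_n\le T$ for $n<T$, Assumption 2 gives

$$\|H(x)\|\le CT^2(1+|\ell|). \tag{3}$$

Truncation replaces $v_j$ by

$$\hat v_j=E_\theta\left[\sum_{k=0}^{T_0-1}(g_{i_k}-\lambda)\ \Big|\ i_0=j\right],\quad j\ne i^*,\qquad \hat v_{i^*}=0,$$

and the *bias* (denoted by $\sigma_{S^*}$ in [MT03]) is

$$\sigma(\theta)=\sum_{i\in S}\pi_i\sum_{j\in S}\nabla P_{ij}\,(\hat v_j-v_j). \tag{4}$$

**Lemma 2** *Let Assumptions 1 and 2 hold. There is a bounded function $G(\theta)$ such that $h(x)=E_\theta[H(x)]$ is given by*

$$h(x)=\tau\,\big(\nabla\lambda+\sigma+eG,\ \ \eta e\big). \tag{5}$$

**Proof:** The second component follows from Eq. (1). For the first, let $w_j=E_\theta[T_0\mid i_0=j]$, which is bounded by Lemma 1.

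By Eq. (1), a cycle contains on average $\tau\pi_iP_{ij}$ transitions from $i$ to $j$. Suppose that such a transition leads to $j\ne i^*$ at time $n$. Then $n<T$, and by the Markov property the conditional mean of $\tilde v_n$, given $i_0,\dots,i_n$, is $\hat v_j+ew_j$. Using $P_{ij}L_{ij}=\nabla P_{ij}$, we get

$$E_\theta[F]=\tau\sum_{i\in S}\pi_i\Big(\nabla g_i+\sum_{j\ne i^*}\nabla P_{ij}\,(\hat v_j+ew_j)\Big). \tag{6}$$

Eqs. (2) and (4) now give the claim, with $G=\sum_i\pi_i\sum_{j\ne i^*}\nabla P_{ij}\,w_j$. □

### 3.2 The Algorithm and the Main Result

The algorithm starts from an arbitrary fixed point $x_1$. At iteration $m$, it simulates a new cycle under $P(\theta_m)$, computes the corresponding value $H_m$ of $H(x_m)$, and sets

$$x_{m+1}=x_m+\gamma_mH_m,\qquad x_m=(\theta_m,\ell_m). \tag{7}$$

**Assumption 3 (Step Size)** *The numbers $\gamma_m\ge0$ satisfy $\sum_m\gamma_m=\infty$ and $\gamma_m\to0$.*

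This is weaker than the assumption in [MT03], which requires $\sum_m\gamma_m^2<\infty$. The following result therefore contains Proposition 5 of that paper.

**Proposition 1** *Let Assumptions 1–3 hold, and suppose that $\|\sigma(\theta)\|\le D$ for all $\theta$. Then, with probability 1, the iteration (7) satisfies*

$$\liminf_{m\to\infty}\|\nabla\lambda(\theta_m)\|\le D.$$

## 4 Using a Single Lyapunov Function

Adding one constant to all of the rewards and to $\ell_1$ shifts $\lambda$ and every $\ell_m$ by that constant. It leaves $\theta_m$, $\nabla\lambda$, and $\sigma$ unchanged. We may thus assume that $2\le\lambda(\theta)\le B$ for all $\theta$, for some constant $B$.

The idea of the construction is as follows. On average, $\ell$ rises when $e>0$ and falls when $e<0$, so $\ell\operatorname{sgn}(e)$ rises in both cases. When the gradient is large, the mean dynamics can carry $e$ through zero only from below. Since $\ell$ is positive at such a point, $\ell\operatorname{sgn}(e)$ rises then as well. We smooth the sign function, and subtract a penalty that absorbs the variance of the update when $|\ell|$ is large.

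### 4.1 A Bound on the Drift

**Lemma 3** *Let $h$ have the form (5), where $\lambda$ is regular, $2\le\lambda\le B$, $\tau\ge1$, $\|\sigma\|\le D$, and $G$ is bounded. For every $\epsilon>0$, there exist $\kappa>0$ and a function $V$ such that:*

*(a) $V$ is bounded above, $|V(x)|\le C(1+\ell^2)$, and $\nabla V$ is Lipschitz on $\Re^{K+1}$;*

*(b) if $\|\nabla\lambda(\theta)\|\ge D+\epsilon$, then $\nabla V(x)\cdot h(x)\ge\kappa(1+\ell^2)$.*

**Proof:** Choose $\delta\in(0,1]$ so that $\delta\,|\nabla\lambda\cdot G-\eta|\le\epsilon^2/2$ for all $\theta$. Define

$$s(t)=\int_0^t\max\{\delta-|u|,0\}\,du,\qquad q=\max\{|\ell|-B,0\},\qquad V(x)=\ell\,s(e)-q^2 .$$

The function $s$ is odd, nondecreasing, and bounded. Its derivative is Lipschitz and vanishes outside $(-\delta,\delta)$.

(a) The two bounds on $V$ hold because $s$ is bounded. Moreover,

$$\nabla V=\big(s(e)-2q\operatorname{sgn}\ell\big)\,(0,1)+\ell s'(e)\,\nabla e,\qquad \nabla e=(\nabla\lambda,-1).$$

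The first term is Lipschitz. So is the second, because both $\nabla e$ and $\ell s'(e)=\lambda s'(e)-es'(e)$ are bounded and Lipschitz.

(b) Let $\|\nabla\lambda\|\ge D+\epsilon$. Then $\nabla\lambda\cdot(\nabla\lambda+\sigma)\ge\|\nabla\lambda\|(\|\nabla\lambda\|-D)\ge\epsilon^2$. Wherever $s'(e)\ne0$, we have $|e|<\delta$, and hence $\ell\ge1$ and

$$\nabla e\cdot h=\tau\Big(\nabla\lambda\cdot(\nabla\lambda+\sigma)+(\nabla\lambda\cdot G-\eta)\,e\Big)\ge\frac{\epsilon^2}{2}. \tag{8}$$

Wherever $q\ne0$, we have $-e\operatorname{sgn}\ell\ge|\ell|-B=q$. Therefore,

$$\begin{aligned}\nabla V\cdot h&=\eta\tau\,e\,s(e)+\ell s'(e)\,\nabla e\cdot h-2\eta\tau\,q\,e\operatorname{sgn}\ell\\ &\ge\eta\,e\,s(e)+\frac{\epsilon^2}{2}s'(e)+2\eta q^2 .\end{aligned}$$

All three terms are nonnegative. If $|e|\ge\delta/2$, the first is at least $\eta(\delta/2)s(\delta/2)$. Otherwise, the second is at least $\epsilon^2\delta/4$. Thus $\nabla V\cdot h\ge c+2\eta q^2$ for some constant $c>0$. Since $1+\ell^2\le1+2B^2+2q^2$, we can take $\kappa=\min\{c/(1+2B^2),\,\eta\}$. □

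### 4.2 Proof of Proposition 1

Fix $\epsilon>0$, take $V$ and $\kappa$ from Lemma 3, and put $V_m=V(x_m)$. Let $E_m$ denote conditional expectation given the first $m-1$ cycles. By Eq. (3) and Lemma 1,

$$E_m\big[\|H_m\|^2\big]\le C(1+\ell_m^2).$$

By induction, $E[\ell_m^2]$ is finite for every $m$, so every $V_m$ is integrable. Since $\nabla V$ is Lipschitz, Taylor's formula gives a constant $C_1$ such that

$$E_m[V_{m+1}]-V_m\ \ge\ \gamma_m\nabla V(x_m)\cdot h(x_m)-C_1\gamma_m^2(1+\ell_m^2). \tag{9}$$

Take any $M$ such that $C_1\gamma_m\le\kappa/2$ for all $m\ge M$, and let

$$\nu=\inf\{m\ge M\mid\|\nabla\lambda(\theta_m)\|<D+\epsilon\}.$$

For $m\ge M$, the event $\{\nu>m\}$ is determined by the first $m-1$ cycles. On this event, Lemma 3(b) shows that the right-hand side of Eq. (9) is at least $\kappa\gamma_m/2$. Multiplying by the indicator of the event, taking expectations, and summing, we obtain for every $n>M$,

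$$\frac\kappa2\,P(\nu=\infty)\sum_{m=M}^{n-1}\gamma_m\ \le\ E\big[V_{\min\{n,\nu\}}\big]-E[V_M]\ \le\ \sup_xV(x)-E[V_M].$$

The last expression is finite and independent of $n$, while $\sum_m\gamma_m=\infty$. Hence $P(\nu=\infty)=0$.

This holds for all large $M$. So, with probability 1, $\|\nabla\lambda(\theta_m)\|<D+\epsilon$ for infinitely many $m$. Taking $\epsilon=1,\frac12,\frac13,\dots$ completes the proof. □

## 5 The Method of Discounting

The second algorithm of [MT03] fixes $\alpha\in(0,1)$ and uses the iteration (7) with

$$\tilde v_n=\sum_{k=n}^{T-1}\alpha^{k-n}(g_{i_k}-\ell),\qquad F=\sum_{n=0}^{T-1}\big(\nabla g_{i_n}+\tilde v_nL_{i_{n-1}i_n}\big).$$

Here $i_{-1}$ is the state from which the previous cycle entered $i^*$; for the first cycle it is arbitrary. The bias $\sigma_\alpha$ is defined by Eq. (4), with

$$\hat v_j=E_\theta\left[\sum_{k=0}^{T-1}\alpha^k(g_{i_k}-\lambda)\ \Big|\ i_0=j\right],\qquad j\in S.$$

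**Proposition 2** *Let Assumptions 1–3 hold, and suppose that $\|\sigma_\alpha(\theta)\|\le D$ for all $\theta$. Then, with probability 1, the discounted algorithm satisfies $\liminf_{m\to\infty}\|\nabla\lambda(\theta_m)\|\le D$.*

The same function $V$ applies. One point needs attention, and is not discussed in [MT03]: the term $n=0$ of $F$ depends on the previous cycle, so the conditional mean of the update is not a function of $x_m$ alone. Appendix A accounts for this term by adding a correction of order $\gamma_m$ to $V_m$.

## 6 Conclusions

The convergence theorem of [MT03] follows from one drift inequality, for every ratio $\eta>0$ of step sizes and without square summability. The argument accepts any valid bias bound $D$, so it is independent of the particular bias estimates in that paper. We have not treated the variants that update at every time step, for which [MT03] imposes additional assumptions and refers to [Mar98].

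## References

[CC97] X. R. Cao and H. F. Chen. Perturbation Realization, Potentials, and Sensitivity Analysis of Markov Processes. *IEEE Transactions on Automatic Control*, 42:1382–1393, 1997.

[CZ23] X. Chen and L. Zhao. Finite-Time Analysis of Single-Timescale Actor-Critic. *Advances in Neural Information Processing Systems*, 2023. arXiv:2210.09921.

[DM10] D. Di Castro and R. Meir. A Convergent Online Single Time Scale Actor Critic Algorithm. *Journal of Machine Learning Research*, 11:367–410, 2010.

[Fos53] F. G. Foster. On the Stochastic Matrices Associated with Certain Queuing Processes. *Annals of Mathematical Statistics*, 24:355–360, 1953.

[Gal95] R. G. Gallager. *Discrete Stochastic Processes.* Kluwer, Boston, 1995.

[Gly87] P. W. Glynn. Likelihood Ratio Gradient Estimation: An Overview. *Proceedings of the 1987 Winter Simulation Conference*, pages 366–375, 1987.

[KMMW19] B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic Analysis of Biased Stochastic Approximation Scheme. *Conference on Learning Theory*, 2019. arXiv:1902.00629.

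[KY03] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition. Springer, New York, 2003.

[Mar98] P. Marbach. *Simulation-Based Optimization of Markov Decision Processes.* PhD thesis, Massachusetts Institute of Technology, 1998.

[MM06] M. Malisoff and F. Mazenc. Constructions of Strict Lyapunov Functions for Discrete Time and Hybrid Time-Varying Systems. arXiv:math/0610210, 2006.

[MT01] P. Marbach and J. N. Tsitsiklis. Simulation-Based Optimization of Markov Reward Processes. *IEEE Transactions on Automatic Control*, 46:191–209, 2001.

[MT03] P. Marbach and J. N. Tsitsiklis. Approximate Gradient Methods in Policy-Space Optimization of Markov Reward Processes. *Discrete Event Dynamic Systems*, 13:111–148, 2003.

[TD17] V. B. Tadić and A. Doucet. Asymptotic Bias of Stochastic Gradient Search. arXiv:1709.00291, 2017.

## A Proof of Proposition 2

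We shift the rewards as in Section 4, and note that Eq. (3) still holds. Let $j_m$ be the value of $i_{-1}$ at iteration $m$. Thus $j_{m+1}$ is the state $i_{T-1}$ of the $m$th cycle.

**Step (1): the mean update.** Put $w_j=E_\theta[\sum_{k=0}^{T-1}\alpha^k\mid i_0=j]$. The vectors

$$w=(I-\alpha Q)^{-1}\mathbf 1,\qquad \hat v=(I-\alpha Q)^{-1}(g-\lambda\mathbf 1)$$

are regular, by the argument used for $Z$ in Lemma 1. Define $h$ by Eq. (5), with $\sigma=\sigma_\alpha$ and $G=\sum_i\pi_i\sum_{j\in S}\nabla P_{ij}\,w_j$. Fix $\epsilon>0$, and take $V$ and $\kappa$ from Lemma 3. Let

$$u(x)=\hat v_{i^*}+ew_{i^*},\qquad \bar L(\theta)=\tau\sum_{i\in S}\pi_i\nabla P_{ii^*}.$$

The first component of $h$ equals the right-hand side of Eq. (6) plus $u\bar L$. By the computation in Lemma 2, the conditional mean of $F$ equals the right-hand side of Eq. (6) plus $uL_{j_mi^*}$. Consequently,

$$\nabla V(x_m)\cdot E_m[H_m]=\nabla V(x_m)\cdot h(x_m)+y(x_m,j_m), \tag{10}$$

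where

$$y(x,j)=u(x)\,\ell s'(e)\,\nabla\lambda(\theta)\cdot\big(L_{ji^*}(\theta)-\bar L(\theta)\big).$$

**Step (2): the extra term has a small mean.** Substituting $\ell=\lambda-e$ shows that $u(x)\ell s'(e)$ is a combination of the functions $e^ks'(e)$, $k=0,1,2$, with regular coefficients. It is therefore bounded and Lipschitz. Hence $y$ is bounded, and $P_{ji^*}(\theta)y(x,j)$ is Lipschitz in $x$, because $P_{ji^*}L_{ji^*}=\nabla P_{ji^*}$. Since $P_{ji^*}$ is also Lipschitz, we get

$$P_{ji^*}(\theta)\,\big|y(x',j)-y(x,j)\big|\le C\|x'-x\|,\qquad\text{for all } x=(\theta,\ell),\ x',\ j. \tag{11}$$

Condition on the first $m-1$ cycles. By Eq. (1), the event $\{j_{m+1}=j\}$ has probability $\tau\pi_jP_{ji^*}$, evaluated at $\theta_m$. It follows that

$$E_m[y(x_m,j_{m+1})]=0.$$

The event that the $m$th cycle has length $n$ and $j_{m+1}=j$ has probability at most $P_{\theta_m}(T\ge n\mid i_0=i^*)\,P_{ji^*}(\theta_m)$. On this event, Eq. (3) gives $\|x_{m+1}-x_m\|\le C\gamma_mn^2(1+|\ell_m|)$. We apply Eq. (11) with $x=x_m$ and $x'=x_{m+1}$, and sum over $j$ and $n$. By Lemma 1,

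$$\begin{aligned}\big|E_m[y(x_{m+1},j_{m+1})]\big|&\le C\gamma_m(1+|\ell_m|)\sum_{n=1}^\infty n^2P_{\theta_m}(T\ge n\mid i_0=i^*)\\ &\le C\gamma_m(1+\ell_m^2).\end{aligned} \tag{12}$$

**Step (3): the drift inequality.** Let $W_m=V(x_m)+\gamma_m\,y(x_m,j_m)$. These random variables are integrable and are bounded above by a common constant. Taylor's formula, together with Eqs. (10) and (12), gives a constant $C_2$ such that

$$E_m[W_{m+1}]-W_m\ \ge\ \gamma_m\nabla V(x_m)\cdot h(x_m)-C_2\gamma_m(\gamma_m+\gamma_{m+1})(1+\ell_m^2).$$

Take any $M$ such that $C_2(\gamma_m+\gamma_{m+1})\le\kappa/2$ for all $m\ge M$. For such $m$, the right-hand side is at least $\kappa\gamma_m/2$ whenever $\|\nabla\lambda(\theta_m)\|\ge D+\epsilon$. The summation of Section 4.2, with $W_m$ in place of $V_m$, gives $P(\nu=\infty)=0$. Since this holds for all large $M$ and every $\epsilon>0$, the proposition follows. □
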